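# The Exact Error of Discretised Dynamic Programming for Shape Registration

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the square root velocity framework, curves are commonly registered by optimising over polygons in a grid of mesh $h$, with steps of length at most $Kh$. We determine the leading term of the error of this method, for exactly integrated steps and any $K\to\infty$. We assume that the optimal reparametrisation $\varphi$ is unique, smooth and non-degenerate, and that $\varphi''\ne0$ almost everywhere. The error is the sum of two terms. The first is a universal constant times $h^{4/3}$ times a weighted integral of $|\varphi''|^{4/3}$. The second is a weighted mean square distance from $\varphi'$ to the available slopes. The method therefore has order exactly $4/3$ for large stencils, and no stencil does better. If $\varphi''$ has no zeros, or only simple zeros at which $\varphi'$ avoids a fixed null set, the second term is asymptotic to an explicit multiple of $K^{-3}$, and the critical radius is $h^{-4/9}$.

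## 1 Introduction

Comparing two curves independently of their parametrisations is a basic step in the analysis of outlines, trajectories and functional data. In the *square root velocity* (SRV) framework [17, 21], this leads to the maximisation of

$$J(\boldsymbol\psi)=\int f(\boldsymbol\psi(t))\sqrt{\psi_1'(t)\psi_2'(t)}\,dt \tag{1}$$

over monotone paths from $\mathbf 0=(0,0)$ to $\mathbf 1=(1,1)$. Maximisers exist for $C^1$ curves [7], and they can be computed exactly for polygons [16]. For smooth curves, the standard global method is dynamic programming [17, 5, 4]. One restricts (1) to polygons with vertices in a grid of mesh $h$, and limits their steps to a stencil of radius $K$ cells.

Wøien and Grasmair [23] compare this method with schemes for the Hamilton–Jacobi–Bellman equation, which extend those of Calder [8]. For the comparison, they let the radius grow like $h^{-r}$ and prove convergence without a rate. They select $r=1/2$ by experiment. They also report that the distances converge irregularly, and that the geodesics are less accurate than those of their PDE method. This raises the question of what the error of the grid method actually is, and how it depends on the stencil.

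The usual approach to such questions is to round equally spaced points of the optimal path to the grid. Analyses of this kind are available for shortest paths in neighbourhood graphs [1, 6]. In our notation, rounding gives the bound $O(K^{-2}+(Kh)^2)$, which is at best $O(h)$, for $r=1/2$. Borndörfer, Danecker and Weiser [6] prove this first order estimate for a navigation problem. For straight lines, the worst-case effect of a finite stencil has been studied in the theory of chamfer distances [12]. We are not aware of an earlier asymptotic formula for the error along a curved optimal path.

In this paper, we show that rounding gives neither the right order nor the right stencil. Assume that the maximiser of (1) is unique and non-degenerate, that it is the graph of a diffeomorphism $\varphi$ near which $f$ is smooth and positive, and that $\varphi''\neq0$ almost everywhere. Let $u(\mathbf 1)$ and $u_h(\mathbf 1)$ be the maxima of $J$ over all paths and over grid paths. We prove that, as $h\to0$ and $K\to\infty$ in any manner,

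$$u(\mathbf 1)-u_h(\mathbf 1)\sim\Lambda\,h^{4/3}\int_0^1W|\varphi''|^{4/3}\,dx+\int_0^1W\operatorname{dist}(\varphi',F_K)^2\,dx. \tag{2}$$

Here $W(x)=f(x,\varphi(x))/(8\varphi'(x)^{3/2})$, the set $F_K$ consists of the slopes in the stencil, and $\Lambda\in[0.11,\infty)$ is a universal constant.

The two terms have different origins. The first is spread along the whole path and comes from the grid. The second concentrates at the points where $\varphi'$ is a simple fraction or $\varphi''$ vanishes. If $\varphi''$ has no zeros, it is of order $K^{-3}$, and the order $4/3$ is reached already for $r=4/9$.

The scale behind the first term is classical. Convex lattice polygons that follow a curve typically have edges spanning about $h^{-1/3}$ cells, as in the work of Jarník [14] and of Bárány and Larman [3], and in the grid parabolas of Rote, Rüber and Saghafian [18]. A parabola also serves as the local model in Calder and Smart's analysis of convex hull peeling [9]. We borrow from [10, 2] the idea of treating problems about parabolas and fractions by unipotent flows on spaces of lattices. The power $K^{-3}$ appears in the moments of Farey gaps [13, 15]. Our contribution is the variational analysis that leads from these ingredients to (2).

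Section 2 introduces the scheme and the assumptions. In Section 3, we define $\Lambda$ through a model problem, and in Section 4 we use it to find the best approximation of $\varphi$ by grid paths. Formula (2) is proved in Section 5. Finally, Section 6 discusses the choice of the stencil and the effect of quadrature.

## 2 Preliminaries

### 2.1 The Scheme

Let $I=[0,1]$, and let $f\colon I^2\to\mathbb R_{\ge0}$ be continuous. We denote by $u(\mathbf 1)$ the supremum of (1) over absolutely continuous paths from $\mathbf 0$ to $\mathbf 1$ with non-decreasing components. For curves with normalised SRV transforms $q_1$ and $q_2$, one takes $f(\boldsymbol x)=\max\{\langle q_1(x_1),q_2(x_2)\rangle,0\}$. The shape distance is then $\arccos u(\mathbf 1)$, see [23].

Let $h=1/N$, and let $K=K(h)\to\infty$, where $K=\infty$ is allowed. The stencil is

$$A_K=\{\boldsymbol\alpha=(k,l)\in\mathbb N_0^2\setminus\{\mathbf 0\}:|\boldsymbol\alpha|\le K\}.$$

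The scheme starts from $u_h(\mathbf 0)=0$ and sets

$$u_h(\boldsymbol x)=\max_{\boldsymbol\alpha\in A_K,\ \boldsymbol x-h\boldsymbol\alpha\in I^2}\ u_h(\boldsymbol x-h\boldsymbol\alpha)+J([\boldsymbol x-h\boldsymbol\alpha,\boldsymbol x]), \tag{3}$$

where the last term is the value of $J$ on a segment. Thus $u_h(\mathbf 1)$ is the maximum of $J$ over *grid paths*, that is, polygons from $\mathbf 0$ to $\mathbf 1$ with steps in $hA_K$.

A *slope function* is a step function $\sigma$ that equals $l/k$ on consecutive intervals of length $kh$, where $(k,l)\in A_K$ and $k\ge1$. The intervals start at $0$ and cover $I$, and we call their end points *vertices*. Every grid path has a slope function, obtained by ignoring its vertical steps.

### 2.2 Assumptions

**Assumption 1.** *The problem satisfies the following:*

(a) *Up to reparametrisation, $J$ has a unique maximiser. It is the graph of a smooth function $\varphi$ with $\varphi'>0$ on $I$, and $f$ is smooth and positive near this graph.*

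(b) *The second variation at $\varphi$ is negative definite. Equivalently, the Jacobi equation has a solution that is positive on $I$.*

(c) *$\varphi''\neq0$ almost everywhere.*

This assumption is in force throughout. If $f$ is analytic near the graph, then (c) only excludes $\varphi=\mathrm{Id}$, for which (3) is exact.

We extend $\varphi$ smoothly beyond $I$, and write

$$\kappa=|\varphi''|,\qquad W(x)=\frac{f(x,\varphi(x))}{8\varphi'(x)^{3/2}},\qquad\|g\|_W^2=\int_IWg^2\,dx.$$

Constants in $\lesssim$ and $O(\cdot)$ do not depend on $h$ or $K$.

By (b) and the classical theory of fields [11, Chapter 6], the extremals near $\varphi$ include a family that foliates a tube $U=\{\boldsymbol x:x_1\in I,\ |x_2-\varphi(x_1)|\le c\}$ and contains $\varphi$. Denote its slope by $P(\boldsymbol x)^2$, with $P>0$. Hilbert's invariant integral is a smooth function $S$ on $U$ with partial derivatives $S_1=fP/2$ and $S_2=f/(2P)$. Since $f=2\sqrt{S_1S_2}$, every admissible path in $U$ satisfies

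$$u(\mathbf 1)-J(\boldsymbol\psi)=\int\Bigl(\sqrt{S_1\psi_1'}-\sqrt{S_2\psi_2'}\Bigr)^2dt. \tag{4}$$

Indeed, the right-hand side equals $S(\mathbf 1)-S(\mathbf 0)-J(\boldsymbol\psi)$ and vanishes for $\varphi$.

Paths with $J(\boldsymbol\psi)$ sufficiently close to $u(\mathbf 1)$ lie in $U$. To see this, parametrise them by $\psi_1'+\psi_2'=2$. They then form a compact set, on which $J$ is upper semicontinuous by concavity, and the claim follows from uniqueness.

### 2.3 The Available Slopes

Define

$$F_K=\{l/k:(k,l)\in A_K,\ k\ge1\},\qquad d_K(s)=\operatorname{dist}(s,F_K),\qquad D_K=\|d_K(\varphi')\|_W^2.$$

For $K=\infty$, both $d_K$ and $D_K$ vanish, and we read $1/K$ as $0$.

Fix a compact interval $Y_0\subset(0,\infty)$ that contains $\varphi'(I)$ in its interior. By Dirichlet's theorem, there is a constant $C_0>\max_{Y_0}\sqrt{1+s^2}$ with the following property. For $s\in Y_0$ and large $Q$, there are coprime $k,l\geq 1$ with

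$$k\le Q,\qquad|s-l/k|\le\frac1{kQ},\qquad|(k,l)|\le C_0k. \tag{5}$$

Taking $Q=K/C_0$, we obtain on $Y_0$ that $d_K\lesssim1/K$ and

$$d_K(s)^2\le\sum_{p/q}\Bigl(\frac{C_0}{qK}\Bigr)^2\,\mathbb 1\Bigl\{|s-p/q|\le\frac{C_0}{qK}\Bigr\}, \tag{6}$$

where the sum runs over reduced fractions in $(0,C_0]$.

**Lemma 1.** *We have $K^{-3}\lesssim D_K\lesssim K^{-2}$ and $\int_{Y_0}d_K^2\lesssim K^{-3}$. If a compact interval $Y\subset Y_0$ contains no fraction with denominator at most $Q$, then $\limsup_{K\to\infty} K^3\int_Yd_K^2\lesssim1/Q$, with a constant independent of $Y$ and $Q$.*

*Proof.* The fractions with denominator $q$ contribute $O(q^{-2}K^{-3})$ to the integral of (6). Those with $q\le Q$ do not contribute on $Y$ once $K$ is large. Together with $d_K\lesssim 1/K$, this gives the upper bounds.

Next, $\varphi'$ takes a rational value $p/q$ at some interior point where $\varphi''\ne0$. All other elements of $F_K$ are at least $1/(qK)$ away from $p/q$. Hence $d_K(s)=|s-p/q|$ for $|s-p/q|\le 1/(2qK)$, which gives $D_K\gtrsim K^{-3}$. ∎

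## 3 A Model Problem for Lattices

Near a point where $\varphi''\neq0$, the slope $\varphi'$ is almost linear. We therefore start by approximating the function $t\mapsto t$ with slopes taken from a lattice.

Let $X$ be the space of lattices of covolume one in $\mathbb R^2$, and let $\mu$ be its $\mathrm{SL}_2(\mathbb R)$-invariant probability measure. A *chain* for $L\in X$ is a step function $\sigma$ on finitely many consecutive intervals, where each interval has length $a>0$ and carries the value $b/a$ for some $(a,b)\in L$. The first interval may start at any real number. We define

$$e_T(L)=\inf\Bigl\{\int_0^T(\sigma(t)-t)^2\,dt:\ \sigma\text{ is a chain for }L\text{ covering }[0,T]\Bigr\}.$$

We will often use the identity

$$\int_{t_0}^{t_0+a}(s-t)^2\,dt=\frac{a^3}{12}+a\Bigl(s-t_0-\frac a2\Bigr)^2. \tag{7}$$

**Lemma 2.** *The function $e_T$ is bounded and continuous on $X$. Moreover,*

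$$\Lambda:=\lim_{T\to\infty}\frac1T\int_Xe_T\,d\mu=\sup_{T>0}\frac1T\int_Xe_T\,d\mu$$

*exists in $[0.11,\infty]$.*

We will see in Section 4.2 that $\Lambda$ is finite.

*Proof.* We verify the claims in turn.

- *Boundedness:* The slopes of the vectors of $L$ are dense, and multiples of a vector are arbitrarily long. A single step therefore gives $e_T\le T^3/12$.

- *Continuity:* Upper semicontinuity follows by perturbing the vectors of a chain that covers a neighbourhood of $[0,T]$. Conversely, let $L_n\to L$ and take almost optimal chains for $L_n$. Their steps inside $[0,T]$ satisfy $\sum b^2/a\le C$. Since the non-zero vectors of $L_n$ are bounded away from zero, so are the lengths $a$. These steps are thus bounded in number and size, and along a subsequence they converge to steps for $L$. By (7), a remaining end piece of length $a'$ costs at least $a'^3/12$. In $L$, this value can be approached by one long step. Hence $e_T(L)\le\liminf e_T(L_n)$.

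- *Existence of the limit:* Let $n_t(a,b)=(a,b-ta)$. Restricting a chain shows that $e_{T+T'}(L)\ge e_T(L)+e_{T'}(n_TL)$. As $n_T$ preserves $\mu$, Fekete's lemma applies.

- *Lower bound:* Let $\chi(L)$ be the minimum of $(b/a)^2/3+a^2/18$ over $(a,b)\in L$ with $a>0$. The region where this expression is at most $s$ has area $12\sqrt3\,s^{3/2}$. If it contains a lattice vector, it contains a primitive one. By Siegel's theorem [20], the mean number of primitive vectors in a region is its area divided by $\zeta(2)$. Hence
$$\mu(\chi\le s)\le(s/s_0)^{3/2},\qquad s_0=\bigl(\zeta(2)/(12\sqrt3)\bigr)^{2/3}.$$
By (7), a complete step costs at least the integral of $(\sigma-t)^2/3+a^2/18\ge\chi(n_tL)$ over its interval. An end piece costs at least $a'^3/12\ge s_0a'-1$. Thus $e_T(L)\ge\int_0^T\min\{\chi(n_tL),s_0\}\,dt-2$, and $\Lambda\ge\frac35s_0>0.11$. ∎

To relate the model to the grid, let

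$$L(s,y)=\{(ky,(l-ks)/y):(k,l)\in\mathbb Z^2\}.$$

We use the equidistribution of long horocycle arcs [19, 22]: *if $s$ is uniformly distributed in a fixed interval, then the law of $L(s,y)$ converges weakly to $\mu$ as $y\to0$.*

Let $G\subset I$ be a compact interval on which $\varphi''>0$. If $\varphi''<0$ on $G$, the same construction applies after changing the sign of all slopes. Given constants $\theta_h\to0$, put

$$y(x)=(h\kappa(x))^{1/3},\qquad\delta(x)=\frac h{y(x)}=\frac{y(x)^2}{\kappa(x)},\qquad L_h(x)=L(\varphi'(x)+\theta_h,\,y(x)).$$

In *local coordinates at $x$*, we replace an abscissa $z$ by $t=(z-x)/\delta(x)$, and a slope $s$ by $(s-\varphi'(x)-\theta_h)/y(x)^2$. Grid steps then become vectors of $L_h(x)$, and slope functions become chains. The function $\varphi'+\theta_h$ becomes $t+o(1)$, uniformly for $x\in G$ and bounded $t$. Integrals of squared slope errors are divided by $y^4\delta$.

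**Lemma 3.** *The image of Lebesgue measure on $G$ under $x\mapsto(x,L_h(x))$ converges weakly to $dx\otimes\mu$.*

*Proof.* With the constant $h^{1/3}$ in place of $y(x)$, this follows from equidistribution by substituting $s=\varphi'(x)+\theta_h$ on subintervals. It remains to apply the continuous map $(x,L)\mapsto(x,\operatorname{diag}(\kappa(x)^{1/3},\kappa(x)^{-1/3})L)$, which preserves $dx\otimes\mu$. ∎

## 4 Approximation by Grid Paths

### 4.1 Greedy Steps

The model is of no use near simple fractions or near zeros of $\varphi''$. There, we need a rule that works from every starting point. Write

$$\kappa_h=\kappa+h^{1/3},\qquad m=\lfloor\min\{K,h^{-1/2}\}\rfloor.$$

**Lemma 4.** *Let $g=\varphi'+\theta$ with a sufficiently small constant $\theta$. There is a function $r_h\ge0$ with*

$$r_h\lesssim(h\kappa_h)^{1/2},\qquad\|r_h\|_{L^{5/2}(I)}\lesssim h^{2/3},$$

*uniformly in $\theta$, such that every $x\in I$ admits a step $(k,l)\in A_K$, $k\geq1$, satisfying*

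$$|l/k-g(z)|\le d_K(g(z))+r_h(z),\qquad kh\,\kappa_h(z)\le r_h(z)\qquad\text{for }z\in[x,x+kh]. \tag{8}$$

*Proof.* For $s\in Y_0$ and small $\lambda>0$, let

$$r(s,\lambda)=\min_{k\ge1,\,l\ge0}\ |l/k-s|+\lambda|(k,l)|.$$

This function is 1-Lipschitz in $s$, and (5) with $Q=\lambda^{-1/2}$ gives $r\lesssim\lambda^{1/2}$. We put $\rho(x)=r(g(x),Mh\kappa_h(x))$ and $r_h=3\rho$, with a constant $M\ge6$ to be fixed.

*Choice of the step.* Let $\boldsymbol\alpha^\circ$ attain the minimum that defines $\rho(x)$. If $\boldsymbol\alpha^\circ\in A_K$, we take it. Otherwise, we take a vector of $A_K$ whose slope is nearest to $g(x)$. In both cases,

$$Mh\kappa_h(x)k\le\rho(x),\qquad|l/k-g(x)|\le d_K(g(x))+\rho(x).$$

Since $\kappa_h^3\ge h$, it follows that $kh\le CM^{-1/2}\kappa_h(x)$, with $C$ independent of $M$. As $\kappa_h$ is uniformly Lipschitz, we can fix $M$ so that $\kappa_h(z)/\kappa_h(x)\in[2/3,3/2]$ along the step.

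We then have $|g(z)-g(x)|\le\rho(x)/4$ and $\rho(x)\le\frac32\rho(z)+\frac14\rho(x)$. Hence $\rho(x)\le2\rho(z)$, and (8) follows.

*A bound in the slope variable.* We claim that, for every interval $Y\subset Y_0$,

$$\int_Yr(s,\lambda)^{5/2}\,ds\lesssim|Y|\lambda^{5/3}+\lambda^{7/4}. \tag{9}$$

Suppose that $r(s,\lambda)>\tau\ge2(C_0\lambda)^{2/3}$, and apply (5) with $Q=\tau/(2C_0\lambda)$. Then $\lambda|(k,l)|\le\tau/2$, so that $|s-l/k|>\tau/2$. Therefore $k<Q':=4C_0\lambda/\tau^2$, and $Q'\le Q$.

Fractions with $2^j\le k<2^{j+1}$ are $4^{-j-1}$-separated. For $2^j<Q'$, only $O(1+4^j|Y|)$ of them lie within $2^{-j}/Q$ of $Y$. Consequently,

$$|\{s\in Y:r(s,\lambda)>\tau\}|\lesssim\sum_{2^j<Q'}\frac{1+4^j|Y|}{2^jQ}\lesssim\frac\lambda\tau+\frac{|Y|\lambda^2}{\tau^3}.$$

Integration against $\tau^{3/2}\,d\tau$ over $\lambda^{2/3}\lesssim\tau\lesssim\lambda^{1/2}$ gives (9).

*The norm of $r_h$.* Cover $I$ by consecutive intervals $B$ on which $\kappa_h$ varies by a factor of at most two, with $|B|\asymp\bar\kappa:=\max_B\kappa_h$. If $\bar\kappa\le4h^{1/3}$, then $\rho\lesssim h^{2/3}$ on $B$. Otherwise $\kappa\asymp\bar\kappa$ on $B$, and (9) yields

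$$\int_{B\cap I}\rho^{5/2}\lesssim\bar\kappa^{-1}\bigl(\bar\kappa|B|(h\bar\kappa)^{5/3}+(h\bar\kappa)^{7/4}\bigr)\lesssim|B|h^{5/3}.$$

Summing over $B$ completes the proof. ∎

We call these steps *greedy*. They satisfy $k\lesssim\min\{K,(h\kappa_h(x))^{-1/2}\}$, and their slopes are within $O(1/m)$ of $g$. By Hölder's inequality, every measurable $E\subset I$ satisfies

$$\|r_h\|_{L^2(E)}\lesssim|E|^{1/10}h^{2/3}. \tag{10}$$

### 4.2 The Lower Bound

**Lemma 5.** *Let $G\subset I$ be a compact interval without zeros of $\varphi''$, and let $\theta_h\to0$. Every sequence of slope functions satisfies*

$$\liminf_{h\to0}h^{-4/3}\int_GW(\sigma_h-\varphi'-\theta_h)^2\ge\Lambda\int_GW\kappa^{4/3}.$$

*Proof.* Fix $T$, and let $x$ range over a compact interval in the interior of $G$. In local coordinates at $x$, the definition of $e_T$ gives

$$\frac1{T\delta(x)}\int_x^{x+T\delta(x)}(\sigma_h-\varphi'-\theta_h)^2\ge(h\kappa(x))^{4/3}\Bigl(\frac{e_T(L_h(x))}T-o(1)\Bigr).$$

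Multiply by $W(x)$ and integrate in $x$. On the left, each point $z\in G$ receives a total weight of at most $(1+o(1))W(z)$. On the right, we apply Lemmas 2 and 3. Finally, we exhaust $G$ and let $T\to\infty$. ∎

Applying this to greedy steps with $K=\infty$, we see from (10) that $\Lambda<\infty$. We can now define

$$\varepsilon_h=\Lambda h^{4/3}\int_IW\kappa^{4/3}\,dx+D_K. \tag{11}$$

Lemma 1 and the inequality $h/K\le K^{-1/4}(h^{4/3}+K^{-3})$ imply that

$$\varepsilon_h\gtrsim h^{4/3}+K^{-3},\qquad\sqrt{\varepsilon_h}\lesssim1/m,\qquad h/m=o(\varepsilon_h). \tag{12}$$

In view of (4), we measure the error of a slope function by

$$v[\sigma]=2\sqrt{\varphi'}\,\bigl(\sqrt\sigma-\sqrt{\varphi'}\bigr)\big/\sqrt{\varepsilon_h}.$$

If $\sigma_h\to\varphi'$ uniformly, then $v[\sigma_h]=(1+o(1))(\sigma_h-\varphi')/\sqrt{\varepsilon_h}$.

The next result shows that a systematic drift away from $\varphi$ can only add to the error.

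**Proposition 6.** *If $v_h=v[\sigma_h]$ converges weakly in $L^2(I)$ to $v$ along a sequence $h\to0$, then*

$$\liminf\|v_h\|_W^2\ge1+\|v\|_W^2.$$

*Proof.* It suffices to prove $\liminf\|v_h-\zeta\|_W^2\ge1$ for every step function $\zeta$, since we can then expand the square and let $\zeta\to v$. We may assume that $D_K/\varepsilon_h\to1-\tau$ for some $\tau\in[0,1]$.

Let $\eta>0$. By Assumption 1(c), there is a finite union $G$ of disjoint compact intervals with $|I\setminus G|\le\eta$, on each of which $\zeta$ is constant and $\varphi''$ has no zero. Remove from $G$ small neighbourhoods of the finitely many points where $\varphi'$ is a fraction with denominator at most $Q$. For large $Q$, Lemma 1 then gives, in addition,

$$\int_GWd_K(\varphi')^2\le\eta\varepsilon_h\qquad\text{for small }h.$$

*Outside $G$.* Since $\sigma_h$ takes values in $F_K$, we have $|v_h|\ge(1-o(1))\,d_K(\varphi')/\sqrt{\varepsilon_h}$ pointwise. Therefore

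$$\liminf\int_{I\setminus G}W(v_h-\zeta)^2\ge1-\tau-O(\sqrt\eta).$$

*On $G$.* If $\tau=0$, nothing more is needed. Otherwise $\int_I(\sqrt{\sigma_h}-\sqrt{\varphi'})^2\lesssim h^{4/3}$. As $\sigma_h$ is constant on cells of length $h$, this forces $\sigma_h\to\varphi'$ uniformly. We apply Lemma 5 on each component of $G$ with $\theta_h=\zeta\sqrt{\varepsilon_h}$, and obtain

$$\liminf\int_GW(v_h-\zeta)^2\ge\tau-O(\eta).$$

Adding the two estimates and letting $\eta\to0$ proves the claim. ∎

### 4.3 Paths with a Free End

We now construct slope functions that attain the lower bound. The following lemma allows us to bridge a short gap exactly.

**Lemma 7.** *Let $x\in I$, and let $n,p$ be integers with*

$$m\le n\lesssim\min\{K,(h\kappa_h(x))^{-1/2}\},\qquad|p/n-\varphi'(x)|\lesssim1/n.$$

*Then $(n,p)$ is a sum of $O(1)$ steps from $A_K$ whose slopes are within $O(1/n)$ of $\varphi'$ on $[x,x+nh]$. Their integrated squared slope error is $o(\varepsilon_h)$.*

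*Proof.* Split both $n$ and $p$ into a fixed, sufficiently large number of almost equal integers. The resulting steps lie in $A_K$ and have slopes $p/n+O(1/n)$. Since $nh\lesssim\kappa_h(x)$, the function $\varphi'$ varies by $O(nh\kappa_h(x))=O(1/n)$ on the interval. The integrated error is $O(h/n)$, and (12) applies. ∎

**Proposition 8.** *There are slope functions $\sigma_h$ with last vertex at $1$ such that*

$$\|\sigma_h-\varphi'\|_\infty\to0,\qquad\|\sigma_h-\varphi'\|_W^2\le(1+o(1))\varepsilon_h.$$

*Proof.* We first explain how to end at $1$. The construction below uses greedy steps near $1$. We stop at the last vertex $x\le1-mh$. Lemma 7 then applies with $n=(1-x)/h$ and with $p$ the integer nearest to $n\varphi'(x)$.

By passing to subsequences, we may assume that $Kh^{1/3}$ either is bounded or tends to infinity. In the first case $h^{4/3}=o(D_K)$, and by (8) and (10) greedy steps alone prove the claim.

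In the second case, we replace most greedy steps by almost optimal chains. By a diagonal argument, it suffices to obtain the factor $1+O(\eta^{1/20})$ for each small $\eta>0$, with an implied constant independent of $\eta$. We take $\theta=\theta_h=0$ throughout.

*Good points.* Let $G\subset(0,1)$ be a finite union of disjoint compact intervals without zeros of $\varphi''$, with $|I\setminus G|\le\eta$. Let $\mathcal U_R\subset X$ be the open set of lattices that meet every translate of the box $(0,\eta)\times(-R,R)$.

Almost every lattice $L$ has a dense horizontal projection. By compactness of $\mathbb R^2/L$, such a lattice belongs to some $\mathcal U_R$. Hence $\mu(\mathcal U_R)\to1$ as $R\to\infty$.

We call $x\in G$ *good* if

$$r_h(x)\le R\,y(x)^2,\qquad L_h(x)\in\mathcal U_R,\qquad e_T(L_h(x))<T^2.$$

Choose first $R$ and then $T>R$ large. By Lemmas 3 and 4 and Markov's inequality, the points of $G$ that are not good have measure at most $3\eta+o(1)$.

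*One block.* Suppose that the next greedy step would cover a good point $x$. We discard this step and work in local coordinates at $x$, writing $L=L_h(x)$. By (8), the current vertex is some $t_0\in[-R,0]$.

Take a chain $\sigma$ for $L$ with cost at most $e_T(L)+1$ on $[0,T]$. By (7), each of its steps meets $[0,T]$ in an interval of length $O(T^{2/3})$. Let $t_1$ and $t_2$ be its first and last vertices in $[1,T]$. Then $T-t_2=O(T^{2/3})$, and the chain costs at least $(t_1-1)^3/12$ on $[0,t_1]$.

Put $a_0=t_1-t_0\ge1$ and $s=(t_0+t_1)/2$, so that $|s|\le a_0/2$. Since $L\in\mathcal U_R$, there is $(a,b)\in L$ with $a_0<a<a_0+\eta$ and $|b-sa_0|<R$. We take this as the next step. By (7), it costs at most

$$a^3/12+a(R+1)^2\le(1+\eta)(t_1-1)^3/12+C(\eta,R).$$

We then follow the steps of $\sigma$ from $t_1$ to $t_2$. They are shifted horizontally by less than $\eta$, so they cost at most $(1+\eta)\int_{t_1}^{t_2}(\sigma-t)^2+2\eta T$. In the original coordinates, the whole block therefore costs at most

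$$W(x)\,y(x)^4\delta(x)\bigl((1+\eta)e_T(L_h(x))+2\eta T+C(\eta,R)+o(1)\bigr). \tag{13}$$

Afterwards, we resume greedy steps.

For fixed $\eta,R,T$, the steps in a block have local length between $y$ and $T+R+1$, and bounded local cost. Their local slope errors are thus $O(y^{-1/2})$, and their actual slope errors are $O(h^{1/2})$. In particular, their slopes are positive and $|(k,l)|=O(h^{-1/3})$, so they belong to $A_K$.

*Placing the blocks.* In each component of $G$, let $x_j$ be the points at which a primitive of $1/\delta$ lies in $\tau+(T+2)\mathbb Z$, omitting the last one. We insert a block at every good $x_j$. Each block ends before the next base point, so all these insertions are possible.

For any function $F\ge0$, the average of $\sum_j(T+2)\delta(x_j)F(x_j)$ over $\tau\in[0,T+2)$ is at most $\int_GF$. By (13) and Lemma 3, the average total cost of the blocks is therefore at most

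$$(1+O(\eta))\,\Lambda h^{4/3}\int_IW\kappa^{4/3},$$

provided that $T$ is large and $h$ is small. Likewise, the intervals that follow bad base points have average total length $O(\eta)$.

By Markov's inequality, some $\tau$ gives a block cost of at most $(1+O(\sqrt\eta))\Lambda h^{4/3}\int_IW\kappa^{4/3}$ and a bad length of $O(\sqrt\eta)$. The set $E$ covered by greedy steps then has measure $O(\sqrt\eta+T^{-1/3})$, which is $O(\sqrt\eta)$ for large $T$. By (8) and (10), these steps cost at most

$$\bigl(\sqrt{D_K}+O(\eta^{1/20})h^{2/3}\bigr)^2\le D_K+O(\eta^{1/20})\varepsilon_h.$$

Adding the two costs concludes the proof. ∎

### 4.4 Reaching the End Point

The polygon with these slopes need not end at height one. We correct this on a short interval, by steering two greedy polygons across each other.

**Proposition 9.** *The slope functions in Proposition 8 can be chosen to be those of grid paths without vertical steps.*

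*Proof.* Let $\sigma_h$ be as in Proposition 8. Proposition 6 implies that $v[\sigma_h]\rightharpoonup0$, so that $\int_0^x(\sigma_h-\varphi')=o(\sqrt{\varepsilon_h})$ uniformly in $x$. Consider the polygon with slopes $\sigma_h$ that starts at $\mathbf 0$, and its vertical translate that ends at $\mathbf 1$. Both have vertices in the grid, and both lie within $o(\sqrt{\varepsilon_h})$ of $\varphi$.

Choose $x_0\in(0,1)$ with $\varphi''(x_0)\ne0$ and $\varphi'(x_0)$ irrational, and let $B$ be a small compact interval centred at $x_0$. By Lemma 1 and (10), there is $\gamma=\gamma(B)>0$, tending to zero with $|B|$, such that

$$\|d_K(\varphi'\pm\theta_h)\|_{L^2(B)}+\|r_h\|_{L^2(B)}\le\gamma\sqrt{\varepsilon_h}$$

for any $\theta_h\to0$ and small $h$. Here $r_h$ belongs to $g=\varphi'\pm\theta_h$. We take $\theta_h=3\gamma\sqrt{\varepsilon_h/|B|}$.

Let $x_-$ and $x_+$ be the first and last vertices of $\sigma_h$ in $B$. They converge to the ends of $B$, since $\sigma_h\to\varphi'$ uniformly and $\varphi'$ is strictly monotone near $B$. We construct two new polygons:

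- From the first polygon at $x_-$, we take greedy steps to the right for the slope $\varphi'+\theta_h$.
- From the second polygon at $x_+$, we take greedy steps to the left for the slope $\varphi'-\theta_h$. Lemma 4 applies to these after reflection.

By the Cauchy–Schwarz inequality, each new polygon arrives at the opposite end at least $(2-o(1))\gamma\sqrt{\varepsilon_h|B|}$ above $\varphi$. The two polygons therefore cross at some abscissa $x_*$.

For fixed $B$, their steps have $k\lesssim m$, and by (12) their slopes are within $O(1/m)$ of $\varphi'$. It follows that the distance from $x_*$ to $x_\pm$ is at least a constant times $m\sqrt{\varepsilon_h}$, which is much larger than $mh$.

Take the last vertex of the forward polygon before $x_*-mh$ and the first vertex of the backward polygon after $x_*+mh$. They differ by $h(n,p)$ with $n\asymp m$. Since the polygons cross between them, $p/n=\varphi'(x_*)+O(1/m)$. We join the two vertices by Lemma 7.

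The result is a grid path whose slopes converge uniformly to $\varphi'$. Its squared error on $[x_-,x_+]$ is at most $C\gamma^2\varepsilon_h+o(\varepsilon_h)$, with $C$ independent of $B$. Shrinking $B$ and taking a diagonal sequence proves the claim. ∎

## 5 Convergence of the Scheme

We can now prove the main result. For a grid path, we write $\varphi_h(x)$ for its largest height above the abscissa $x$.

**Theorem 10.** *Let Assumption 1 hold, and let $K=K(h)\to\infty$, where $K=\infty$ is allowed. Then the scheme (3) satisfies*

$$u(\mathbf 1)-u_h(\mathbf 1)=(1+o(1))\,\varepsilon_h,$$

*with $\varepsilon_h$ given by (11). Moreover, the maximising grid paths satisfy*

$$\|\varphi_h-\varphi\|_\infty=o(\sqrt{\varepsilon_h}),\qquad\int_I\frac{f(x,\varphi)}{2\sqrt{\varphi'}}\bigl(\sqrt{\sigma_h}-\sqrt{\varphi'}\bigr)^2dx=(1+o(1))\,\varepsilon_h.$$

*Proof.* Consider grid paths $\boldsymbol\psi_h$ in $U$, and put $z_h=\sqrt{\sigma_h}-P(x,\varphi_h)$. Identity (4) reads

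$$u(\mathbf 1)-J(\boldsymbol\psi_h)=\int_IS_2(x,\varphi_h)\,z_h^2\,dx+\int_{\text{vertical steps}}S_2\,dx_2. \tag{14}$$

*Expansion of the loss.* Suppose that (14) is $O(\varepsilon_h)$. Then the vertical steps have total length $O(\varepsilon_h)$, and $\|z_h\|_{L^2}\lesssim\sqrt{\varepsilon_h}$. Since $P(x,\varphi)^2=\varphi'$, we have

$$|\sigma_h-\varphi'|\lesssim|\varphi_h-\varphi|+|z_h|+z_h^2.$$

Grönwall's inequality gives $\|\varphi_h-\varphi\|_\infty\lesssim\sqrt{\varepsilon_h}$. Thus $v_h=v[\sigma_h]$ is bounded in $L^2$, and along a subsequence $v_h\rightharpoonup v$.

From the identity $\sigma_h-\varphi'=\sqrt{\varepsilon_h}\,v_h+\varepsilon_hv_h^2/(4\varphi')$, we obtain the uniform convergence

$$(\varphi_h-\varphi)/\sqrt{\varepsilon_h}\to\xi,\qquad\xi(x)=\int_0^xv.$$

Put $\beta=2\sqrt{\varphi'}\,\partial_2P(x,\varphi)$. Then $2\sqrt{\varphi'}z_h/\sqrt{\varepsilon_h}=v_h-\beta\xi+o(1)$ uniformly, and $S_2(x,\varphi)=4\varphi'W$. Hence

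$$\frac{u(\mathbf 1)-J(\boldsymbol\psi_h)}{\varepsilon_h}\ge\|v_h-\beta\xi\|_W^2+o(1)=\|v_h\|_W^2-\|v\|_W^2+\|\xi'-\beta\xi\|_W^2+o(1), \tag{15}$$

with equality if there are no vertical steps.

*Upper bound.* The paths of Proposition 9 lie in $U$ and have loss $O(\varepsilon_h)$ by (14). For them, $\limsup\|v_h\|_W\le1$, and $v=0$ by Proposition 6. Therefore (15), with equality, gives $u(\mathbf 1)-u_h(\mathbf 1)\le(1+o(1))\varepsilon_h$.

*Lower bound.* By the upper bound and Section 2.2, the maximising grid paths lie in $U$ for small $h$, and (15) applies to them. Proposition 6 gives, along the subsequence,

$$1\ge\liminf\frac{u(\mathbf 1)-u_h(\mathbf 1)}{\varepsilon_h}\ge1+\|\xi'-\beta\xi\|_W^2.$$

Thus the ratio tends to one, and $\xi'=\beta\xi$. Since $\xi(0)=0$, we have $\xi=0$, and (15) then shows that $\|v_h\|_W\to1$. Every subsequence has a further subsequence with these limits, which proves all three claims. ∎

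The theorem also determines the error of the registered curve, which is the end point of the computed geodesic. If $q_2$ is Lipschitz and non-vanishing, then

$$\bigl\|q_2(\varphi_h)\sqrt{\sigma_h}-q_2(\varphi)\sqrt{\varphi'}\bigr\|_{L^2}\asymp\sqrt{\varepsilon_h}\gtrsim h^{2/3}.$$

By Proposition 6, no method that returns grid paths can approximate $\sqrt{\varphi'}$ in $L^2$ to an order better than $2/3$. The backtracking method of [23] is not subject to this argument, because the vertices of its paths need not be grid points.

## 6 Choice of the Stencil

### 6.1 The Critical Radius

It remains to evaluate $D_K$. Let $\mathcal N$ be the set of $s>0$ for which

$$\sum_{|p/q-s|\le1}q^{-3}|p/q-s|^{-1/2}=\infty,$$

where the sum runs over reduced fractions. The sum is locally integrable in $s$, so $\mathcal N$ is a null set. It contains the positive rationals.

**Theorem 11.** *Let Assumption 1 hold. Suppose that all zeros of $\varphi''$ in $I$ are simple, and let $Z$ be the finite, possibly empty, set of values of $\varphi'$ at these zeros.*

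(a) *We have $D_K\lesssim K^{-5/2}$. If $Z$ contains a rational number, then $D_K\asymp K^{-5/2}$.*

(b) *If $Z\cap\mathcal N=\emptyset$, then*

$$\lim_{K\to\infty}K^3D_K=\Gamma:=\frac16\sum_{x\,:\,\varphi'(x)=p/q}\frac{W(x)\,(1+\varphi'(x)^2)^{3/2}}{q^3\,|\varphi''(x)|}\in(0,\infty).$$

*The sum runs over all $x\in I$ with rational $\varphi'(x)$, written in lowest terms, and the points $x=0,1$ have weight $1/2$.*

*Proof.* (a) The points within $K^{-1/2}$ of a zero contribute $O(K^{-5/2})$, since $d_K\lesssim1/K$. Elsewhere $\kappa\gtrsim K^{-1/2}$, and Lemma 1 gives the same bound after substituting $s=\varphi'(x)$. If $\varphi'$ is rational at a zero $x_0$, then $d_K(\varphi'(x))\asymp|x-x_0|^2$ for $|x-x_0|\le cK^{-1/2}$. This gives the lower bound.

(b) As the zeros are simple, we have for $s\notin Z$ and $\omega>0$ that

$$|\{x\in I:|\varphi'(x)-s|\le\omega\}|\lesssim\omega\Bigl(1+\sum_{s'\in Z}|s-s'|^{-1/2}\Bigr).$$

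The terms with $q>Q$ in (6) therefore contribute to $K^3D_K$ at most the tail of a convergent series, uniformly in $K$. It thus suffices to consider, for each fixed $s=p/q$, the points where $|\varphi'-s|\le C_0/(qK)$.

Use the variable $z=K(l/k-s)=K(ql-pk)/(qk)$, and put $\omega=\sqrt{1+s^2}/q$. A vector of $A_K$ with bounded $z$ has $k\le(1+o(1))K/\sqrt{1+s^2}$. Hence either $z=0$ or $|z|\ge\omega-o(1)$. On the other hand, each of the equations $ql-pk=\pm1$ has solutions for all $k$ in a residue class modulo $q$. Their values of $z$ become dense in $\{|z|\ge\omega\}$.

It follows that, locally uniformly in $z$,

$$K\,d_K(s+z/K)\to\min\{|z|,(\omega-|z|)_+\}.$$

The square of this limit has integral $\omega^3/6$. Substituting $z=K(\varphi'(x)-s)$ near each solution of $\varphi'(x)=s$ gives the corresponding term of $\Gamma$. ∎

Together with Theorem 10 and Lemma 1, this yields the following orders.

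**Corollary 12.** *Let Assumption 1 hold, and let $K=ch^{-r}$ with $c,r>0$.*

(a) *If $r>2/3$, then $u(\mathbf 1)-u_h(\mathbf 1)\sim\Lambda h^{4/3}\int_IW\kappa^{4/3}$.*

(b) *In the situation of Theorem 11(b), and in particular if $\varphi''$ has no zeros,*

$$u(\mathbf 1)-u_h(\mathbf 1)\sim\Lambda h^{4/3}\int_IW\kappa^{4/3}+\Gamma c^{-3}h^{3r}.$$

*The order is exactly $\min\{3r,4/3\}$, and the critical exponent is $r=4/9$.*

(c) *If all zeros of $\varphi''$ are simple and $\varphi'$ is rational at one of them, the order is exactly $\min\{5r/2,4/3\}$.*

The choice $r=1/2$ thus gives order $4/3$ in case (b), and order $5/4$ in case (c).

As an example, consider test problem (C) of [23] for a smooth curve. It compares the arc length parametrisation composed with $3t/(1+2t)$ and with $t/(3-2t)$. In arc length coordinates, $f\le1$ with equality on the diagonal, which implies Assumption 1(a) and (b). We have $\varphi(x)=9x/(1+8x)$, so $\varphi''$ has no zeros, and a direct computation gives $\int_IW\kappa^{4/3}=\frac29\,144^{1/3}$. The true distance is zero, while for $r>4/9$ the scheme (3) returns

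$$\arccos u_h(\mathbf 1)\sim\tfrac23\,12^{1/3}\sqrt\Lambda\;h^{2/3}.$$

### 6.2 Approximating the Step Integrals

In practice, the integrals in (3) are replaced by a quadrature rule. We say that the rule has *order $\nu$* if its error on a step of length $\ell$ is $o(\ell)$ uniformly in $I^2$ as $\ell\to0$, and $O(\ell^{\nu+1})$ for steps in $U$.

The scheme (DDP) of [23] evaluates $f$ at the end of the step, which has order one. The experiments there use chords of the two curves. For smooth immersed curves of unit length, the chord rule agrees with the midpoint rule up to $O(\ell^3)$ in $U$, and so has order two. Simpson's rule has order four.

**Corollary 13.** *Let Assumption 1 hold, and let $K\to\infty$ and $Kh\to0$. With a rule of order $\nu$, the computed value satisfies*

$$u(\mathbf 1)-\tilde u_h(\mathbf 1)=(1+o(1))\,\varepsilon_h+O((Kh)^\nu).$$

*Proof.* Grid paths have length at most two, so the modified functional differs from $J$ by $o(1)$ uniformly. Its maximisers therefore lie in $U$ for small $h$, as do those of $J$. In $U$, the two functionals differ by $O((Kh)^\nu)$. ∎

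In the situation of Corollary 12(b), with $r<1$, the order is thus at least $\min\{3r,4/3,\nu(1-r)\}$. The resulting guarantees are as follows.

| Rule | Order for $r=1/2$ | Best $r$ for this bound | Order for that $r$ |
|---|---|---|---|
| End point | $1/2$ | $1/4$ | $3/4$ |
| Chords | $1$ | $2/5$ | $6/5$ |
| Simpson | $4/3$ | $4/9\le r\le2/3$ | $4/3$ |

For chords, a stencil smaller than the one used in [23] is both cheaper and covered by a better error bound. Whenever $(Kh)^\nu=o(\varepsilon_h)$, formula (2) holds unchanged. Otherwise, we do not claim that these orders are sharp.

### 6.3 Computational Complexity

Counting one operation per step, the scheme (3) costs about $K^2h^{-2}$ operations for $K\le N$. By Theorem 10 and (12), an error of at most $\tau$ requires $h\lesssim\tau^{3/4}$ and $K\gtrsim\tau^{-1/3}$. The cost is therefore at least of order $\tau^{-13/6}$, and in the situation of Corollary 12(b) this is attained with $r=4/9$.

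For comparison, a first order method of cost $h^{-2}$ needs $\tau^{-2}$ operations. This is consistent with the advantage of the PDE method observed in [23], even though the grid method has the higher order in $h$.

## 7 Conclusion

We have determined the leading term of the error of dynamic programming on a grid, for exactly integrated steps and a unique, smooth and non-degenerate optimal reparametrisation with $\varphi''\neq0$ almost everywhere. The grid contributes a term of order $h^{4/3}$ with a universal constant. The stencil contributes an independent term, which depends on how well its slopes approximate $\varphi'$.

The following questions are not settled here:

- What is the value of $\Lambda$? We have proved only that it is finite and at least $0.11$.
- How large is the remainder in (2)? Our argument gives no rate, and so does not say how small $h$ must be for the formula to be accurate.
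- What replaces (2) when the optimal path has horizontal or vertical pieces, or when its second variation is degenerate?
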